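\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Tyler's Iteration with Nonlinear Shrinkage:\\
Uniqueness, Convergence and Optimality\\ for Every Dispersion Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tyler's iteration with nonlinear shrinkage applied in every step, using a smoothed form of Stein's shrinkage formula. The underlying objective is not convex. We prove that, with high probability, it nevertheless has exactly one stationary point up to scale, and that the iteration with step halving finds this point from every start. Nothing is assumed about the dispersion matrix or the radial distribution, and the dimension $p$ may exceed the sample size $n$ by any factor. The limit reproduces the sample covariance matrix of the underlying Gaussian data within a factor $1+O(\sqrt{\log n/n})$. When $p$ and $n$ are comparable, the method attains the minimax constant for recovering the radii and the risk of the best rotation-equivariant estimator for Gaussian data, both up to a term proportional to the bandwidth.
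\end{abstract}

\section{Introduction}

A centered elliptical observation is a Gaussian vector multiplied by an unknown radius. Estimating its dispersion matrix $H$ in high dimensions therefore involves two tasks: (1)~removing the radii, and (2)~correcting the sample eigenvalues.

The classical answer to (1) is the estimator of \citet{Tyler}. When $p/n$ stays below one, its weights recover the radii \citep{ZCS,RKN}. For $p\ge n$ it is not defined. The standard answer to (2) is nonlinear shrinkage, which goes back to \citet{Stein} and was developed by \citet{LP} and \citet{LW12,LW22}. Applied to heavy-tailed elliptical data, it mistakes the spread of the radii for a spread of the eigenvalues.

Much work inserts \emph{linear} shrinkage into each step of Tyler's iteration. Uniqueness and convergence then follow from monotonicity or geodesic convexity \citep{CWH,Wiesel,SBP}. The resulting weights are known to concentrate when the largest eigenvalue of $H$ is comparable to the average one \citep{CM,GLN,RKN}. More recently, \citet{KA} apply nonlinear shrinkage to a previously computed Tyler estimator, and \citet{ESD} regularize the spatial sign covariance matrix.

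The direct combination of the two answers is to insert \emph{nonlinear} shrinkage into each step. \citet[Equation (6)]{HNW} wrote this iteration down and set it aside for lack of a convergence guarantee. Their R-NL algorithm freezes the shrunken eigenvalues and iterates over the eigenvectors. They prove that its iterates approach the set of stationary points, and they observe in simulations that its performance is close to that of nonlinear shrinkage on Gaussian data. This leaves three questions. Can the full iteration be made to converge to a unique limit? Does it remove the radii for every $H$, also when $p>n$? Can any other method do better? We answer these questions for a smoothed form of Stein's shrinkage formula.

Section~\ref{sec:contr} describes the results, and Section~\ref{sec:ex} gives an example. Section~\ref{sec:meth} defines the method and proves convergence and uniqueness. Section~\ref{sec:opt} proves optimality.

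\subsection{Contributions}\label{sec:contr}

All results are uniform over positive definite $H$ and over the radii. We only ask that $p/n$ be bounded away from zero and, for optimality, from infinity.

Theorem~\ref{thm:main} shows that, with high probability, the iteration has exactly one fixed point up to scale, and reaches it from every start once step halving is added. At this point every radius is recovered with relative error $O(\sqrt{\log n/n})$. Convexity is not available. It is replaced by an inequality for free multiplicative convolution (Lemma~\ref{lem:pull}), and by a form of asymptotic freeness that holds simultaneously for all weights and all spectra, however ill-conditioned (Lemma~\ref{lem:free}).

Theorem~\ref{thm:eff} determines the minimax error for recovering the radii, including its constant, and shows that the fixed point attains it as the bandwidth tends to zero. This gives a reason to shrink inside the iteration and not just after it: the shrinkage that is best for $H^{-1}$ also yields the efficient estimating equation for the radii. Theorem~\ref{thm:risk} shows that the resulting matrix estimator matches every rotation-equivariant estimator, even one that is given the Gaussian data and the eigenvalues of $H$.

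The iteration is due to \citet{HNW}. The shrinkage formula is the linear-inverse shrinkage of \citet{LW22}, with the kernel made antisymmetric. Our objective is a smoothed version of the free entropy of \citet{Voi}. Minimizing an entropy to undo a mixing is an idea of \citet{Donoho}, and \citet{NW} use free entropy to separate additive mixtures of matrices. The proofs rely on the subordination theorem of \citet{Biane}, and Section~\ref{sec:opt} starts from the integration by parts of \citet{Stein} and \citet{Haff}.

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Description\\ \hline
$m,\ \alpha$ & $m=\min(n,p)$ and $\alpha=m/n$\\
$h,\ \eta$ & bandwidth $h=2\sin(\eta/2)\in(0,1]$, with $\eta\in(0,\pi/3]$\\
$\|A\|,\ \|A\|_F$ & operator norm and Frobenius norm\\
$A_{TT},\ A\circ A$ & principal submatrix and entrywise square\\
$\langle x,y\rangle_n,\ \|x\|_n$ & $n^{-1}\sum_{i\le n}x_iy_i$ and the associated norm\\
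$\one,\ \mathbb{C}^+$ & vector of ones and open upper half-plane
\end{tabular}
\end{table}

\section{Motivational Example}\label{sec:ex}

Let $H=(I+\one\one^\top)/2$ and $p=4n/3$, one of the designs of \citet{HNW}. For $X_t\sim N(0,H)$, the variable $\|X_t\|^2/p$ is approximately $(1+\chi^2_1)/2$. Dividing each observation by its norm therefore leaves errors of order one in the weights. Tyler's estimator is not defined, and $H$ has an eigenvalue of order $p$. Theorem~\ref{thm:main} covers this case, and it equally covers eigenvalues that decay exponentially.

To see why the fixed point might be unique, suppose for a moment that the observations are orthonormal and carry weights $d_t=e^{w_t}$. The fixed-point equations defined below then read
\begin{equation}\label{eq:k}
\frac1n\sum_{u=1}^nk(d_t,d_u)=0\quad\text{for all }t,\qquad\text{where}\quad
k(s,s'):=\frac{s^2-s'^2}{(s-s')^2+h^2ss'} .
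\end{equation}
The kernel $k$ is not monotone in $s$, and the corresponding objective is not convex. But $k(s,s')$ has the sign of $s-s'$, so the equation for the largest weight forces all weights to be equal. In other words, any two weights attract each other. Actual observations are far from orthonormal. We show that the attraction survives in high dimensions, with a strength that does not depend on $H$.

\section{Methodology}\label{sec:meth}

We observe $Y_t=R_tX_t$ for $t=1,\dots,n$, where the $X_t$ are independent $N(0,H)$ vectors in $\R^p$ and $H$ is positive definite. The radii $R_t>0$ are arbitrary and may depend on each other and on the $X_t$. This includes every centered elliptical distribution without an atom at zero. Write $X=(X_1,\dots,X_n)$, and let $S=XX^\top/n$ be the unobserved Gaussian sample covariance matrix.

Fix $\gamma\in(0,1/2)$ and $h\in(0,1]$, and assume $p\ge\gamma n$. Constants $C,c>0$ depend only on $(\gamma,h)$, and constants $C_\gamma$ only on $\gamma$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $p$, $H$ and the radii. ``With high probability'' means with probability $1-O(n^{-10})$, with the same uniformity.

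\subsection{Iterated Nonlinear Shrinkage}

Let $k$ be as in \eqref{eq:k}, with $k(0,0)=0$. For a positive semidefinite $p\times p$ matrix $A$ of rank $m$, with eigenvalues $s_1\ge\dots\ge s_p$ and eigenvectors $u_i$, define
\[
g_i:=1+\frac1n\sum_{j=1}^pk(s_i,s_j),\qquad K(A):=\sum_{i\le m}\frac{g_i}{s_i}\,u_iu_i^\top .
\]
For $h=0$, omitting $j=i$, the numbers $s_i/g_i$ are Stein's shrunken eigenvalues. Thus $K(A)$ is the inverse of the shrunken matrix on the range of $A$, which is all that Tyler's step uses. Given estimates $r_t>0$ of the squared radii, put
\[
S_r:=\frac1n\sum_t\frac{Y_tY_t^\top}{r_t},\qquad \mathcal T_t(r):=\frac1p\,Y_t^\top K(S_r)Y_t .
\]
The iteration of \citet{HNW}, with this shrinkage formula, is $r\mapsto\mathcal T(r)$. We safeguard it with the objective
\[
F:=\frac1n\sum_{i<j\le m}\log\frac{(s_i-s_j)^2+h^2s_is_j}{s_is_j}
+\frac{\max(n,p)}n\sum_{i\le m}\log s_i+\frac pn\sum_t\log r_t ,
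\]
where the $s_i$ are the eigenvalues of $S_r$. Multiplying $r$ by a constant does not change $F$.

\begin{algorithm}[ht]
\caption{Tyler's iteration with nonlinear shrinkage}\label{alg}
\textbf{Input}: $Y_1,\dots,Y_n$ and any $r\in(0,\infty)^n$\;
\For{$\ell=1,2,\dots$}{
find the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ such that $r^+=(1-\theta)r+\theta\,\mathcal T(r)$ is positive and
$F(r^+)\le F(r)-\frac{\theta p}{4n}\sum_t(\mathcal T_t(r)/r_t-1)^2$\;
replace $r$ by $r^+$\;
}
\end{algorithm}

For the analysis we use the coordinates $w_t=\log(R_t^2/r_t)$, in which the radii disappear and the truth is $w=0$. Let
\[
\Gamma=X^\top X/n,\qquad D=\diag(d_t),\quad d_t=e^{w_t},\qquad \Gamma_w=D^{1/2}\Gamma D^{1/2}.
\]
The matrices $\Gamma_w$ and $S_r$ have the same positive eigenvalues. From now on $s_1\ge\dots\ge s_n$ and $v_1,\dots,v_n$ are the eigenvalues and eigenvectors of $\Gamma_w$, and $\lambda_i=\log s_i$ for $i\le m$. Set
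\[
b_i:=\frac1n\sum_{j=1}^nk(s_i,s_j),\qquad B(w):=\sum_{i=1}^n b_iv_iv_i^\top .
\]
Then $\sum_ib_i=0$, $b_i=g_i-p/n$ for $i\le m$, and $b_i=-p/n$ for $i>m$.

For $z$ on the ray $\mathcal Z=e^{\ii\eta}[0,\infty)$ let $Q_w(z)=\Gamma_w(\Gamma_w-z)^{-1}$, where $Q_w(0)$ means the limit, which is the projection onto the range of $\Gamma_w$. We have $\|Q_w(z)\|\le1/\sin\eta$. Moreover,
\begin{equation}\label{eq:kres}
k(s,s')=2\re\frac{s}{s-e^{\ii\eta}s'}-1\quad(s'>0),\qquad k(s,0)=1_{\{s>0\}} .
\end{equation}
With $z_j=e^{\ii\eta}s_j$, and with $\chi_j=2$ for $j\le m$ and $\chi_j=1$ otherwise, this gives
\begin{equation}\label{eq:B}
B(w)=\frac1n\sum_{j=1}^n\chi_j\re Q_w(z_j)-\alpha I .
\end{equation}

\begin{lemma}\label{lem:desc}
Suppose that any $m$ of the observations are linearly independent, as is almost surely the case. Then
\[
\partial_tF(w)=B(w)_{tt}=\frac pn\Bigl(\frac{\mathcal T_t(r)}{r_t}-1\Bigr).
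\]
The matrices $Q_w(z)$, $Q_w(z_j(w))$ and $B(w)$ are $C$-Lipschitz in $w$, from $\|\cdot\|_\infty$ to $\|\cdot\|$. Algorithm~\ref{alg} is well defined, and $\nabla F\to0$ along its iterates.
\end{lemma}

\begin{proof}
As a smooth symmetric function of the positive eigenvalues, $F$ is smooth. In a direction $\Delta\in\R^n$, also read as a diagonal matrix, and for an eigenbasis that is analytic along this line,
\begin{equation}\label{eq:der}
\dot\lambda_j=\sum_uv_{ju}^2\Delta_u,\qquad
\dot Q=\tfrac12\{(I-Q)\Delta Q+Q\Delta(I-Q)\},\qquad z\,\partial_zQ=Q^2-Q .
\end{equation}
Hence $\partial_tF=\sum_{i\le m}g_iv_{it}^2-p/n$. The singular value decomposition gives $p\mathcal T_t/r_t=n\sum_{i\le m}g_iv_{it}^2$. This proves the first claim, and \eqref{eq:B} and \eqref{eq:der} give the second. They also give, with $Q=Q_w(z_j)$ in the $j$th term and $\dot\lambda_j=0$ for $j>m$,
\begin{equation}\label{eq:hess}
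(\nabla^2F\,\Delta)_t=\frac1n\sum_j\chi_j\re\Bigl\{Q_{tt}\Delta_t-\sum_uQ_{tu}^2\Delta_u+(Q^2-Q)_{tt}\,\dot\lambda_j\Bigr\}.
\end{equation}
Since $\|Q\circ Q\|\le\|Q\|^2$ and $\sum_j|\dot\lambda_j|\le\sqrt n\|\Delta\|_2$, we get $\|\nabla^2F\|\le C$.

Next, $F$ is bounded below. Each logarithm in its first sum is at least $|\lambda_i-\lambda_j|+2\log\sin\eta$. So, up to a constant, $nF\ge\sum_{i\le m}a_i\lambda_i-p\sum_tw_t$, where $a_i=n+p+1-2i$ is positive, decreasing, and sums to $np$. Let $T$ index the $j\le m$ largest entries $w_{(1)}\ge\dots\ge w_{(j)}$ of $w$. Then $\sum_{i\le j}\lambda_i\ge\sum_{i\le j}w_{(i)}+\log\det\Gamma_{TT}$. Summation by parts gives $\sum a_i\lambda_i\ge\sum a_iw_{(i)}$ up to a constant depending on the data, and $\sum a_iw_{(i)}\ge p\sum_tw_t$.

With $\tau=\theta n/p$, a step of the algorithm is $w_t\mapsto w_t-\log(1+\tau\partial_tF)$. As $\|\nabla F\|_\infty$ and $\|\nabla^2F\|$ are bounded, it is accepted whenever $\tau\le c$. Each iteration therefore lowers $F$ by at least $\frac14\min(n/p,c/2)\|\nabla F\|_2^2$, and these decrements are summable.
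\end{proof}

\subsection{Uniqueness}

Let $\mu_t=\sum_iv_{it}^2\delta_{s_i}$ and $\mu=n^{-1}\sum_t\mu_t$. Write $k(\mu_1,\mu_2)=\iint k\,d\mu_1d\mu_2$, which is antisymmetric. Then
\begin{equation}\label{eq:pair}
\partial_tF(w)=k(\mu_t,\mu)=\frac1n\sum_uk(\mu_t,\mu_u),
\end{equation}
in analogy with \eqref{eq:k}. The next lemma identifies pairs of measures that attract each other.

\begin{lemma}\label{lem:pull}
Let $\mu_1,\mu_2$ be probability measures on $[0,\infty)$, let $\alpha_i=\mu_i((0,\infty))$, and let $d_1\ge d_2>0$. Suppose that for some function $\omega:\mathbb C^+\to\mathbb C^+$,
\begin{equation}\label{eq:sub}
\int\frac s{s-z}\,\mu_i(ds)=\frac{d_i}{d_i-\omega(z)},\qquad i=1,2 .
\end{equation}
Then $\alpha_1\ge\alpha_2$ and
\[
k(\mu_1,\mu_2)\ge\frac{\alpha_1+\alpha_2}4\cdot\frac{d_1-d_2}{d_1+d_2}.
\]
\end{lemma}

\begin{proof}
Eliminating $\omega$ and letting $z\to0$ along a ray gives $d_2\alpha_1(1-\alpha_2)=d_1\alpha_2(1-\alpha_1)$, so $\alpha_1\ge\alpha_2$.

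Let $\psi_s(z)=(s+z)/(s-z)$, and let $\mathcal J$ denote integration against $d|z|/|z|$ over the two rays $\arg z=\eta/2$ and $\arg z=\pi-\eta/2$. We claim that
\begin{equation}\label{eq:rays}
\mathcal J[\im\psi_s]=2\pi1_{\{s>0\}},\qquad
\frac1{4\pi}\mathcal J[\im(\overline{\psi_s}\psi_{s'})]=k(s,s')-\tfrac12\bigl(1_{\{s>0\}}-1_{\{s'>0\}}\bigr).
\end{equation}
On the ray $z=e^{y+\ii a}$ we have $\psi_s=\coth\{(\log s-y-\ii a)/2\}$, whose imaginary part integrates to $2(\pi-a)$. This gives the first identity. As $\psi_0=-1$, it also gives the second when $ss'=0$. Otherwise put $x=\log(s/s')$. The addition formula for $\coth$ yields
\[
\overline{\psi_s}\psi_{s'}=1+\coth(x/2+\ii a)\,(\psi_{s'}-\overline{\psi_s}),
\qquad\text{and}\qquad
\int(\psi_{s'}-\overline{\psi_s})\,dy=-2x+4\ii(\pi-a).
\]
The ray thus contributes $\{4(\pi-a)\sinh x+2x\sin2a\}/(\cosh x-\cos2a)$. The two rays add up to $4\pi\sinh x/(\cosh x-\cos\eta)=4\pi k(s,s')$, which proves \eqref{eq:rays}.

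By \eqref{eq:sub}, $\Psi_i:=\int\psi_s\,\mu_i(ds)=(d_i+\omega)/(d_i-\omega)$. With $N=2\im\omega/(|d_1-\omega|^2|d_2-\omega|^2)$,
\begin{align*}
\im(\overline{\Psi_1}\Psi_2)&=N(d_1-d_2)(d_1d_2+|\omega|^2),\\
\im\Psi_1+\im\Psi_2&=N\bigl(d_1|d_2-\omega|^2+d_2|d_1-\omega|^2\bigr)\le2N(d_1+d_2)(d_1d_2+|\omega|^2).
\end{align*}
Now integrate \eqref{eq:rays} against $\mu_1\otimes\mu_2$. Fubini's theorem applies because $|\im(\overline{\psi_s}\psi_{s'})|\le C(\im\psi_s+\im\psi_{s'})$ on the rays. We obtain
\[
k(\mu_1,\mu_2)\ge\frac1{4\pi}\mathcal J[\im(\overline{\Psi_1}\Psi_2)]
\ge\frac1{8\pi}\,\frac{d_1-d_2}{d_1+d_2}\cdot2\pi(\alpha_1+\alpha_2).\qedhere
\]
\end{proof}

We now show that the measures $\mu_t$ nearly satisfy \eqref{eq:sub}. Whatever $H$ is, the law of $\Gamma$ is invariant under rotations of $\R^n$. So we may write $\Gamma=O\Lambda O^\top$, with $\Lambda$ diagonal and $O$ an independent Haar matrix in $SO(n)$. We use three known facts.

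First, if $f$ is $1$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\mathbb P(|f(O)-\E f(O)|>x)\le2e^{-cnx^2};
\end{equation}
see \citet[Chapter 5]{Meckes}. Second, $O$ makes bounded deterministic diagonal matrices asymptotically free \citep{CS}. Accordingly, we call \emph{free model} the objects obtained by replacing $O$ with a Haar unitary that is free from the $n\times n$ diagonal matrices, in a von Neumann algebra with trace $\Tr$ normalized by $\Tr I=n$. There, $A_{tt}$ means $\Tr(e_te_t^\top A)$. We mark objects of the free model with a star. Third, the measures $\mu^*_1,\dots,\mu^*_n$ satisfy \eqref{eq:sub} with a common function $\omega$, and the identity extends to negative $z$ \citep[Section 3]{Biane}.

\begin{lemma}\label{lem:free}
Fix $\varepsilon>0$. With high probability, simultaneously for all diagonal $\Lambda\succeq0$, all $w\in\R^n$ and all $z\in\mathcal Z$,
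\[
\sum_t|Q_w(z)_{tt}-Q^*_w(z)_{tt}|\le\varepsilon n .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\Lambda$ is invertible and $z\ne0$. For $a=(x,y)\in\R^{2n}$, read as a diagonal matrix, let $P(a)$ be the orthogonal projection onto $e^{a/2}\{(\xi,O^\top\xi):\xi\in\R^n\}$. Its upper left block is $P_{11}=e^{x/2}(e^x+Oe^yO^\top)^{-1}e^{x/2}$. For $x=w$ and $e^y=|z|\Lambda^{-1}$,
\[
Q_w(z)=\varphi(P_{11}),\qquad\varphi(u):=\frac u{u-e^{\ii\eta}(1-u)},
\]
and $\varphi$ is $C$-Lipschitz on $[0,1]$. Adding a constant to $a$ does not change $P(a)$, so let $a$ have median zero. Fix a large $L$, and let $a^L$ be $a$ clipped to $[-L,L]$.

\emph{Bounded weights.} For $a\in[-L,L]^{2n}$ and a complex diagonal $\Phi$ with $\|\Phi\|\le1$, consider $n^{-1}\Tr(\Phi M)$, where $M$ is $\varphi(P_{11})$, $P_{11}$ or $P_{22}$. By polynomial approximation and asymptotic freeness, its mean differs from its free value by $o(1)$. This is uniform in $(a,\Phi)$, since any sequence of such pairs has a subsequence whose joint empirical distribution converges. The quantity is $C_Ln^{-1/2}$-Lipschitz in $O$, and $C_L$-Lipschitz in $(a,\Phi)$ for the supremum norm. A net of size $e^{O(n)}$ and \eqref{eq:conc} show that, for any fixed $\varepsilon'>0$ and with high probability, the diagonals of $M$ and $M^*$ are within $\varepsilon'n$ in $\ell^1$, for all $a\in[-L,L]^{2n}$.

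\emph{The effect of clipping.} Let $E_+$, $E_-$ and $E_0$ project onto the coordinates with $a_i>L$, $a_i<-L$ and $|a_i|\le L$. With $P=P(a^L)$, put
\[
\mathfrak d:=\Tr E_+(I-P)+\Tr E_-P=\|(I-P)E_+\|_F^2+\|PE_-\|_F^2 .
\]
We claim that, in both models,
\begin{equation}\label{eq:clip}
\|P(a)-P(a^L)\|_F^2\le32\,\mathfrak d .
\end{equation}
Indeed, $\|P-E_+-E_0PE_0\|_F^2\le2\mathfrak d$. The spectral projection $E$ of $E_++E_0PE_0$ on $[1/2,1]$ is a nearest projection to that operator, so $\|P-E\|_F^2\le8\mathfrak d$. Write $a-a^L=u_+-u_-$ with $u_\pm\ge0$ supported on $E_\pm$, so that $Eu_+=u_+$ and $Eu_-=0$. Along the segment from $a^L$ to $a$, the projection $P$ obeys the same equation as $Q$ in \eqref{eq:der}. Therefore
\[
\Tr(E\dot P)=\Tr\{u_+P(I-E)P\}+\Tr\{u_-PEP\}\ge0 .
\]
As $\Tr P$ is constant, $\|P-E\|_F$ does not increase, and \eqref{eq:clip} follows.

\emph{The size of $\mathfrak d$.} By subordination, the diagonal entries $\ell_i$ of $P^*(a^L)$ have the form $e^{a^L_i}/(e^{a^L_i}+\omega_1)$ in the first block and $e^{a_i^L}/(e^{a_i^L}+\omega_2)$ in the second. Write $A_1,A_2$ for the two summands that are inverted in $P_{11}^*$, and $G=(A_1+A_2)^{-1}$. Taking traces gives $\omega_1=\Tr(A_2G)/\Tr G$ and $\omega_2=\Tr(A_1G)/\Tr G$. Hence $\omega_1,\omega_2\in[e^{-L},e^L]$, so every term of $\mathfrak d^*$ equals $\min(\ell_i,1-\ell_i)$. Also, the two blocks have traces $n\omega_2/(\omega_1+\omega_2)$ and $n\omega_1/(\omega_1+\omega_2)$. One of three cases occurs.
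\begin{itemize}
\item $|\log\omega_1|,|\log\omega_2|\le L/2$. Then each term of $\mathfrak d^*$ is at most $e^{-L/2}$.
\item $|\log(\omega_1/\omega_2)|>L/4$. Then $\sum\ell_i\le ne^{-L/4}$ over one block, and $\sum(1-\ell_i)\le ne^{-L/4}$ over the other.
\item Both logarithms exceed $L/4$, or both are below $-L/4$. Since $a$ has median zero and $\sum_i\ell_i=n$, the two bounds of the previous case hold over the $n$ smallest and the $n$ largest coordinates of $a$.
\end{itemize}
Thus $\mathfrak d^*\le2ne^{-L/4}$, and $\mathfrak d\le\mathfrak d^*+2\varepsilon'n$ by the first step.

Lipschitz functions of self-adjoint operators are Lipschitz in the Frobenius norm. By \eqref{eq:clip}, the sum in the lemma is therefore at most $\varepsilon'n+Cn(e^{-L/4}+\varepsilon')^{1/2}$. Choose $L$ large and $\varepsilon'$ small.
\end{proof}

Lemma~\ref{lem:free} only controls averages over $t$. To treat each observation we need finer estimates at $w=0$. From here on, $s_j$, $z_j$ and $b_j$ without an argument refer to $w=0$. Put
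\[
Q_j=Q_0(z_j),\qquad q_j=\frac1n\Tr Q_j,\qquad\sigma:=\frac1n\sum_j\chi_j\re\{q_j(1-q_j)\}.
\]

\begin{lemma}\label{lem:haar}
With high probability, the following hold for all $j$.
\begin{enumerate}
\item[(a)] For $M\in\{Q_j,Q_j^2\}$ and every nonempty set $T$,
\[
\|M_{TT}-(n^{-1}\Tr M)I\|\le C\{(|T|/n)\log(en/|T|)\}^{1/2}.
\]
\item[(b)] The compression of $Q_j\circ Q_j-q_j^2I$ to $\one^\perp$ has norm $o(1)$.
\item[(c)] $\|\nabla F(0)\|_\infty\le C\sqrt{\log n/n}$ and $\|\nabla F(0)\|_2^2=2\|b\|_n^2+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Lambda$. For a unit vector $x$, the function $x^\top Mx$ is $C$-Lipschitz in $O$ and has mean $n^{-1}\Tr M$. So (a) follows from \eqref{eq:conc} and a net of size $9^{|T|}$ for each $T$.

For (b), $\E(Q_j\circ Q_j)$ has constant diagonal $q_j^2+O(1/n)$ and constant off-diagonal entries $O(1/n)$. Let $M'=Q_j\circ Q_j-\E(Q_j\circ Q_j)$. For $\Delta,\Delta'$ in the convex body $\{\|\Delta\|_2\le1,\ \|\Delta\|_\infty\le n^{-1/4}\}$, the function $\Tr(\Delta Q_j\Delta'Q_j)$ is $Cn^{-1/4}$-Lipschitz in $O$. A net of size $9^n$ in the norm of that body gives $|\Delta^\top M'\Delta'|\le Cn^{-1/4}$ on it. Every unit vector is the sum of an element of the body and a vector with $\ell^1$-norm at most $n^{1/4}$. By (a), the columns of $M'$ have norm at most $Cn^{-1/2}\log n$. Hence $\|M'\|\le Cn^{-1/4}\log n$.

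The first part of (c) follows from (a), \eqref{eq:B} and $\Tr B=0$. For the second, $\|\nabla F(0)\|_2$ is $C$-Lipschitz in $O$, and its square has mean $2n\|b\|_n^2/(n+2)$.
\end{proof}

\begin{lemma}\label{lem:global}
We have $\sigma\ge\gamma/4$. For every $\varepsilon_0>0$ there is an $\varepsilon_1>0$ such that, with high probability, every $w\in\R^n$ with median zero and $\|\nabla F(w)\|_\infty\le\varepsilon_1$ satisfies $\|w\|_\infty\le\varepsilon_0$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$, and let $T_\pm=\{t:\pm w_t>\delta\}$.

\emph{Most coordinates are small.} By \eqref{eq:kres}, \eqref{eq:pair}, antisymmetry and Lemma~\ref{lem:free} with $\varepsilon=\varepsilon_1$,
\[
\sum_t|\partial_tF(w)-k(\mu_t^*,\mu^*)|\le4\varepsilon_1n .
\]
The masses $\alpha_t=\mu_t^*((0,\infty))$ average to $\alpha\ge\gamma$, and by Lemma~\ref{lem:pull} they increase with $w_t$. So their averages over $T_+$ and over $\{w_t\ge0\}$ are at least $\gamma$. In $\sum_{t\in T_\pm}k(\mu_t^*,\mu^*)$, the pairs inside $T_\pm$ cancel, and all other pairs have the same sign. Keeping only the partners $u$ with $\pm w_u\le0$, Lemma~\ref{lem:pull} gives
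\[
\pm\sum_{t\in T_\pm}k(\mu_t^*,\mu^*)\ge\frac\gamma8\tanh(\delta/2)\,|T_\pm| .
\]
Hence $|T_+|+|T_-|\le\delta n/2$ if $\varepsilon_1$ is small enough in terms of $\delta$.

\emph{A model for one coordinate.} If $w'$ is supported on a set $T$, the identity $e^{w'}\Gamma-z=\{I+(e^{w'}-I)Q_0(z)\}(\Gamma-z)$ gives
\begin{equation}\label{eq:block}
Q_{w'}(z)_{TT}=D_T^{1/2}A\{I+(D_T-I)A\}^{-1}D_T^{1/2},\qquad A=Q_0(z)_{TT},\quad D_T=(e^{w'})_{TT}.
\end{equation}
Apply this with a single weight $e^x$, in a basis where the weighted coordinate has spectral measure $\mu^{(0)}=n^{-1}\sum_i\delta_{s_i}$. It shows that there is a probability measure $\mu^{(x)}$ satisfying \eqref{eq:sub} with $d=e^x$ and $\omega=1-1/q$, where $q(z)=n^{-1}\Tr Q_0(z)\in\mathbb C^+$. By \eqref{eq:kres} and Lemma~\ref{lem:pull},
\begin{equation}\label{eq:beta}
\beta(x):=k(\mu^{(x)},\mu^{(0)})=\frac1n\sum_j\chi_j\re\frac{e^xq_j}{1-q_j+e^xq_j}-\alpha,
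\qquad|\beta(x)|\ge\frac\gamma4\tanh\frac{|x|}2 .
\end{equation}
Letting $x\downarrow0$ in Lemma~\ref{lem:pull} also gives $\sigma=\beta'(0)\ge\alpha/4$.

\emph{All coordinates are small.} Fix $t$, let $T=T_+\cup T_-\cup\{t\}$, and let $w'$ be the restriction of $w$ to $T$. Uniformly on $\mathcal Z$, we have $\|Q_w-Q_{w'}\|\le C\delta$, and $Q_{w'}-Q_0$ has rank at most $2\delta n$. By \eqref{eq:kres}, replacing $\mu$ by $\mu^{(0)}$ in \eqref{eq:pair} therefore costs at most $C\delta$, and
\[
\partial_tF(w)=\frac1n\sum_j\chi_j\re Q_{w'}(z_j)_{tt}-\alpha+O(\delta).
\]
The numbers $s_i/(s_i-z_j)$, and hence $q_j$, lie in the convex circular segment $\{q:0\le\arg(q/(1-q))\le\pi-\eta\}\cup\{0,1\}$. It follows that $|1-q_j+dq_j|\ge c(|1-q_j|+d|q_j|)$ for all $d>0$. The segment has angle $\pi-\eta$ at $0$ and at $1$. Counting the terms with $i\le j$ and with $i\ge j$ therefore gives $|q_j|\ge cj/n$ and $|1-q_j|\ge c(n-j+1)/n$.

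Put $\vartheta=\delta^{1/8}$. The indices $j$ with $\min(|q_j|,|1-q_j|)<\vartheta$ contribute $O(\vartheta)$ to the last display and to \eqref{eq:beta}. For the other indices write $A=q_jI+E$ and $N=(1-q_j)I+q_jD_T$. Then $|N_{uu}|\ge c\vartheta(1+d_u)$, and $\|E\|\le C\sqrt{\delta\log(1/\delta)}$ by Lemma~\ref{lem:haar}(a). From \eqref{eq:block},
\[
Q_{w'}(z_j)_{TT}-q_jD_TN^{-1}=D_T^{1/2}N^{-1}E\,\{I+N^{-1}(D_T-I)E\}^{-1}N^{-1}D_T^{1/2},
\]
which has norm at most $C\|E\|/\vartheta^2\le C\vartheta$. Hence $|\partial_tF(w)-\beta(w_t)|\le C\delta^{1/8}$ for every $t$. The claim follows from \eqref{eq:beta} on choosing first $\delta$ and then $\varepsilon_1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge\gamma n$, and let $H$ and the radii be arbitrary. With high probability the following hold.
\begin{enumerate}
\item[(i)] The equation $\mathcal T(r)=r$ has exactly one positive solution $\hat r$ up to scale, and $\hat r$ is the global minimizer of $F$.
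\item[(ii)] From every starting point, Algorithm~\ref{alg} converges to $\hat r$ up to scale, eventually at a geometric rate.
\item[(iii)] Scale $\hat r$ so that the errors $\hat w_t=\log(R_t^2/\hat r_t)$ sum to zero. Then, with $\epsilon_n=C\sqrt{\log n/n}$,
\[
\|\hat w\|_\infty\le\epsilon_n,\qquad e^{-\epsilon_n}S\preceq S_{\hat r}\preceq e^{\epsilon_n}S,\qquad
\|\hat w\|_2^2=\frac{2\|b\|_n^2}{\sigma^2}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal N_\varepsilon=\{w\perp\one:\|w\|_\infty\le\varepsilon\}$. On this set $\|Q_w(z_j(w))-Q_j\|\le C\varepsilon$. Insert this and Lemma~\ref{lem:haar} into \eqref{eq:hess}. For $\Delta\perp\one$ we obtain
\begin{align}
\|(\nabla^2F(w)-\sigma I)\Delta\|_2&\le\{C\varepsilon+o(1)\}\|\Delta\|_2,\label{eq:l2}\\
\|(\nabla^2F(w)-\sigma I)\Delta\|_\infty&\le\{C\varepsilon+o(1)\}\|\Delta\|_\infty+C\sqrt{\log n/n}\,\|\Delta\|_2 .\label{eq:linf}
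\end{align}
For \eqref{eq:l2}, note that $\nabla^2F\,\Delta\perp\one$, so we may discard the part of $(Q^2-Q)_{tt}$ that is constant in $t$. For \eqref{eq:linf}, use $\sum_{u\ne t}|(Q_j)_{tu}|^2|\Delta_u|\le\max_{u\ne t}|(Q_j)_{tu}|\,\|Q_j\|\,\|\Delta\|_2$. In both cases $n^{-1}\sum_j|\dot\lambda_j|\le n^{-1/2}\|\Delta\|_2$.

Fix $\varepsilon$ so small that the terms in braces are below $\gamma/8\le\sigma/2$. Then $F$ is strongly convex on the compact convex set $\mathcal N_\varepsilon$. By Lemma~\ref{lem:global} with $\varepsilon_0=\varepsilon/2$, this set contains every centered $w$ whose gradient is small enough. So there is at most one centered stationary point. By Lemma~\ref{lem:desc}, the centered iterates eventually stay in $\mathcal N_\varepsilon$ and their limit points are stationary. Thus the stationary point $\hat w$ exists, and the iterates converge to it. As $F$ decreases along the iterates from any start, $\hat w$ is the global minimizer. Strong convexity and the decrease established in Lemma~\ref{lem:desc} give the geometric rate.

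Finally, $-\nabla F(0)=\int_0^1\nabla^2F(x\hat w)\,\hat w\,dx$. By \eqref{eq:l2} and Lemma~\ref{lem:haar}(c), $\|\hat w\|_2\le C$. Then \eqref{eq:linf} gives $\|\hat w\|_\infty\le\epsilon_n$, and \eqref{eq:l2} with $\varepsilon=\epsilon_n$ gives the formula for $\|\hat w\|_2^2$. The matrix inequality holds because $S_{\hat r}=n^{-1}\sum_te^{\hat w_t}X_tX_t^\top$.
\end{proof}

\section{Optimality}\label{sec:opt}

In this section $\gamma\le p/n\le1/\gamma$. We first compare the shrinkage formula with the best possible one on Gaussian data, with no condition on $H$.

\subsection{Comparison with the Oracle}

Let $\nu=n^{-1}\sum_{i\le m}\delta_{\lambda_i}$, and define
\[
A(\lambda)=\int\frac{\sinh(\lambda-y)\,\nu(dy)}{\cosh(\lambda-y)-\cos\eta},\qquad
J(\lambda)=\int\frac{\sin\eta\ \nu(dy)}{\cosh(\lambda-y)-\cos\eta}.
\]
For $j\le m$ we have $b_j=1-\alpha+A(\lambda_j)$ and $2q_j=\alpha-A(\lambda_j)+\ii J(\lambda_j)$. For $j>m$ we have $b_j=-\alpha$ and $q_j=\alpha$. As $\int A\,d\nu=0$,
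\begin{equation}\label{eq:AJ}
\|b\|_n^2=\alpha(1-\alpha)+\int A^2d\nu,\qquad
\sigma=\alpha(1-\alpha)+\frac{\alpha^3}2+\frac12\int(J^2-A^2)\,d\nu .
\end{equation}
Put $\rho(x)=h^2/\{h^2+4\sinh^2(x/2)\}$ and
\[
\bar\rho:=\iint\rho(x-y)\,\nu(dx)\nu(dy)=\tan(\eta/2)\int J\,d\nu\ \le1 .
\]

\begin{lemma}\label{lem:cubic}
For every configuration of eigenvalues, $\|b\|_n^2\le\sigma+\bar\rho$.
\end{lemma}

\begin{proof}
For three points, let $x_1,x_2,x_3$ be their cyclic differences, $c_i=\cosh x_i$ and $\rho_i=\rho(x_i)$. We have $\sinh x_2\sinh x_3=c_1-c_2c_3$ and $\sum c_i^2=1+2c_1c_2c_3$. Clearing denominators then gives
\[
\sum_{\rm cyclic}\Bigl\{1+\frac{\sin^2\eta+3\sinh x_2\sinh x_3}{(c_2-\cos\eta)(c_3-\cos\eta)}\Bigr\}
=\frac2{h^2}\Bigl\{3(3-h^2)\rho_1\rho_2\rho_3-(1-h^2)\sum_{\rm cyclic}\rho_2\rho_3\Bigr\}.
\]
Let $\mathsf T$ and $\mathsf V$ be the integrals of $\rho_1\rho_2\rho_3$ and $\rho_2\rho_3$ against $\nu^{\otimes3}$. By \eqref{eq:AJ},
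\begin{equation}\label{eq:tri}
\sigma-\|b\|_n^2=\frac{\alpha^3}2+\frac12\int(J^2-3A^2)\,d\nu=\frac{(3-h^2)\mathsf T-(1-h^2)\mathsf V}{h^2}.
\end{equation}

Define $\tilde{\mathsf T}$ and $\tilde{\mathsf V}$ likewise from $\tilde\rho(x)=h^2/(h^2+x^2)$. We claim that $3\tilde{\mathsf T}\ge\tilde{\mathsf V}$. After rescaling $\nu$, we may take $h=1$. Let $\hat\nu(\xi)=\int e^{-\ii\xi y}\nu(dy)$ and
\[
f(x)=\int\frac{\nu(dy)}{1-\ii(x-y)}=\int_0^\infty e^{-\xi+\ii\xi x}\,\hat\nu(\xi)\,d\xi .
\]
Since $\sum_{\rm cyclic}(1+3x_2x_3)(1+x_1^2)=\frac92-\frac12\sum_i(1+x_i^2)$, the same symmetrization gives
\begin{align*}
\tfrac12(3\tilde{\mathsf T}-\tilde{\mathsf V})&=\int\{(\re f)^2-3(\im f)^2\}\,d\nu=\int\{2\re(f^2)-|f|^2\}\,d\nu\\
&=\int_0^\infty\!\!\int_0^\infty\bigl(e^{-\max(\xi,\xi')}-e^{-\xi-\xi'}\bigr)\,\hat\nu(\xi'-\xi)\,\hat\nu(\xi)\overline{\hat\nu(\xi')}\,d\xi\,d\xi' .
\end{align*}
The first factor is the covariance of a Brownian bridge at the times $e^{-\xi}$ and $e^{-\xi'}$. The kernel $\hat\nu(\xi'-\xi)$ is positive semidefinite too. So is their product, which proves the claim.

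Finally, $0\le\tilde\rho-\rho\le h^2/12$. Hence $\mathsf T\ge\tilde{\mathsf T}-h^2\tilde{\mathsf V}/4\ge(1/3-h^2/4)\mathsf V$, and \eqref{eq:tri} is at least $-\mathsf V/12\ge-\bar\rho$.
\end{proof}

To define the oracle, replace $H$ by $UHU^\top$ with $U$ Haar distributed. This changes neither the law of $\Gamma$ nor the risk of any rotation-equivariant estimator based on $X$. The density of $X$ becomes proportional to
\[
Z(S)=\int\exp\{-\tfrac n2\Tr(SUH^{-1}U^\top)\}\,dU .
\]
The posterior mean of the precision matrix is $\bar K=\sum_i\kappa_iu_iu_i^\top$, where $\kappa_i=-\frac2n\,\partial\log Z/\partial s_i$. Let $\bar g_i=s_i\kappa_i$ for $i\le m$ and $\bar g_i=0$ for $m<i\le n$, and set
\[
\bar b_i:=\bar g_i-p/n,\qquad\mathcal I(H):=\E\|\bar b\|_n^2 .
\]
The matrix $W=X^\top H^{-1}X/n$ is a standard Wishart matrix, and $\bar g_i=\E(v_i^\top Wv_i\mid X)$. So $0\le\bar g_i\le M:=\E(\|W\|\mid X)$, where $\E M^2\le C_\gamma$.

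\begin{lemma}\label{lem:oracle}
$\E\|b-\bar b\|_n^2\le C_\gamma h+o(1)$ and $\E\sigma=\E\langle b,\bar b\rangle_n+o(1)$.
\end{lemma}

\begin{proof}
Let $k^0(s,s')=(s+s')/(s-s')$, with $k^0(s,s)=0$, and let $b^0_i=n^{-1}\sum_jk^0(s_i,s_j)$. The density of $(\lambda_1,\dots,\lambda_m)$ is proportional to $Z\prod_ie^{\max(n,p)\lambda_i/2}\prod_{i<j}\sinh\{(\lambda_i-\lambda_j)/2\}$. It vanishes at collisions and decays at infinity. So for $f=b$ and $f=\bar b$, integration by parts gives Stein's identity
\begin{equation}\label{eq:stein}
\E\langle f,\bar b-b^0\rangle_n=\frac2{n^2}\,\E\sum_{i\le m}\frac{\partial f_i}{\partial\lambda_i}.
\end{equation}
For $a_i=s_i/(s_i-z)$ we have $(a_i-a_l)k^0(s_i,s_l)=a_i(1-a_l)+a_l(1-a_i)$ whenever $i\neq l$. Together with \eqref{eq:B}, this gives $\langle b,b^0\rangle_n=\sigma+O(1/n)$. As $|\partial b_i/\partial\lambda_i|\le C$, the second claim follows.

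The function $\log Z$ is convex and symmetric in the eigenvalues. This has two consequences. First, $\partial\bar g_i/\partial\lambda_i\le\bar g_i$, so \eqref{eq:stein} gives $\E\langle\bar b-b,\bar b-b^0\rangle_n\le C/n$. Second, $s_i>s_j>0$ implies $\kappa_i\le\kappa_j$, and so $(\bar g_i-\bar g_j)k^0(s_i,s_j)\le\kappa_i(s_i+s_j)\le2M$. Since $k=k^0(1-\rho)$,
\[
\langle\bar b,b^0-b\rangle_n=\frac1{n^2}\sum_{i<j\le m}(\bar g_i-\bar g_j)\,k^0(s_i,s_j)\,\rho(\lambda_i-\lambda_j)\le M\bar\rho .
\]
By Lemma~\ref{lem:cubic}, $-\langle b,b^0-b\rangle_n\le\bar\rho+C/n$. Adding the three bounds gives
\begin{equation}\label{eq:reg}
\E\|\bar b-b\|_n^2\le\E\{(M+1)\bar\rho\}+C/n .
\end{equation}
As $\bar\rho\le1$, this shows that $\E\|b\|_n^2\le C_\gamma$ and $\E\sigma\le C_\gamma$ for large $n$. By \eqref{eq:AJ}, $\E\int J^2d\nu\le C_\gamma$, and hence $\E\bar\rho^2\le C_\gamma h^2$. Insert this into \eqref{eq:reg}.
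\end{proof}

\subsection{Efficient Recovery of the Radii}

Let $\zeta_t=\log R_t^2$. A common scale cannot be identified, so we measure the error of an estimator $\tilde\zeta$ by
\[
\operatorname{err}(\tilde\zeta):=\min_{x\in\R}\sum_{t=1}^n(\tilde\zeta_t-\zeta_t-x)^2 .
\]
Note that this is a sum over all observations and not an average.

\begin{theorem}\label{thm:eff}
Let $\gamma\le p/n\le1/\gamma$, and let $H$ be arbitrary.
\begin{enumerate}
\item[(i)] For arbitrary radii, with high probability,
\[
\operatorname{err}(\log\hat r)\le\frac2{\mathcal I(H)}+C_\gamma h+o(1).
\]
\item[(ii)] Every estimator $\tilde\zeta$, even one that knows the eigenvalues of $H$, satisfies
\[
\sup_{U\in O(p)}\ \sup_{\zeta\in[-1,1]^n}\E_{UHU^\top,\zeta}\operatorname{err}(\tilde\zeta)\ge\frac2{\mathcal I(H)}-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Changing one column of $X$ changes the distribution function of $\nu$ by at most $2/n$. By \eqref{eq:AJ}, it changes $\|b\|_n^2$ and $\sigma$ by at most $C/n$. By the bounded differences inequality, both are within $o(1)$ of their means with high probability. Lemma~\ref{lem:oracle} gives
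\[
\mathcal I\ \ge\ \frac{(\E\langle b,\bar b\rangle_n)^2}{\E\|b\|_n^2}=\mathcal I-\min_x\E\|\bar b-xb\|_n^2\ \ge\ \mathcal I-C_\gamma h-o(1).
\]
The ratio is also at least $1/C_\gamma$, because $\sigma\ge\gamma/4$. So (i) follows from Theorem~\ref{thm:main}(iii).

For (ii) we use the van Trees argument \citep{GL}. Let $U$ be Haar distributed, and let the $\zeta_t$ be independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Given $\zeta$, the density of the data is proportional to $e^{-p\sum\zeta_t/2}Z(n^{-1}\sum e^{-\zeta_t}Y_tY_t^\top)$. Its score in $\zeta_t$ is
\[
\tfrac12(X_t^\top\bar KX_t-p)=\frac n2\sum_i\bar b_iv_{it}^2 .
\]
The $v_i$ are Haar distributed and independent of $\bar b$. Hence the projection of this score onto $\one^\perp$ has mean squared norm at most $n^2\mathcal I/2$. Let $\mathsf s$ be the projection onto $\one^\perp$ of the sum of this score and the score of the prior. The two scores are uncorrelated, so $\E\|\mathsf s\|_2^2\le n^2\mathcal I/2+\pi^2n$. Integration by parts gives $\E\,\mathsf s^\top(\tilde\zeta-\zeta)=n-1$. The Cauchy--Schwarz inequality completes the proof.
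\end{proof}

The constant has an explicit form. By Lemma~\ref{lem:oracle}, both $\E\sigma$ and $\E\|b\|_n^2$ are within $C_\gamma\sqrt h+o(1)$ of $\mathcal I$. Taking $2\sigma+\|b\|_n^2$ in \eqref{eq:AJ} gives, up to the same error,
\[
\mathcal I(H)\approx\alpha(1-\alpha)+\frac{\alpha^3}3+\frac13\,\E\int J^2d\nu .
\]
Here $J/(2\pi)$ is essentially a kernel estimate of the density $f$ of $\nu$, so the last term is a version of Voiculescu's free Fisher information $\frac{4\pi^2}3\int f^3$. In particular, $\mathcal I(H)\ge\alpha(1-\alpha)+\alpha^3/3-o(1)$. For $p\ge n$, the total error is therefore at most $6+C_\gamma h+o(1)$, whatever $H$ is. For comparison, Tyler's equation for $p<n$ is $Q_w(0)_{tt}=\alpha$. Linearizing it in the same way gives $2/\{\alpha(1-\alpha)\}$, which is larger than $2/\mathcal I(H)$ for every $H$ and diverges as $p/n\to1$.

\subsection{Estimation of the Dispersion Matrix}

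We consider two losses. For a precision estimate $\tilde K$, let
\[
L_1(\tilde K):=\frac1n\|S^{1/2}(\tilde K-H^{-1})S^{1/2}\|_F^2 ,
\]
which is meaningful for all $p/n$. We evaluate it at $\hat K=K(S_{\hat r})$, with the unidentifiable scale fixed as in Theorem~\ref{thm:main}(iii). For a dispersion estimate $\tilde H$, let
\[
L_2(\tilde H):=\frac{p^{-1}\Tr(H^{-1}\tilde H)}{\det(H^{-1}\tilde H)^{1/p}}-1 ,
\]
which is Stein's loss after both matrices are scaled to have determinant one. For $p<n$, define $\hat H=\sum_i(s_i/g_i')u_iu_i^\top$ from the eigendecomposition of $S_{\hat r}$. Here $g_i'$ is $g_i$ clipped to $[g_0,5]$, and $g_0=(1-\sqrt{p/n})^2/2$.

Let $\mathcal R_l(H)$ be the smallest expected loss $L_l$ at $H$ among all rotation-equivariant functions of the Gaussian sample $X$. The minimizer may depend on the eigenvalues of $H$.

\begin{theorem}\label{thm:risk}
Let $H$ and the radii be arbitrary. There is an event $\mathcal G$ of high probability such that
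\begin{align*}
\E\{L_1(\hat K)1_{\mathcal G}\}&\le\mathcal R_1(H)+C_\gamma h+o(1)&&\text{if }\gamma\le p/n\le1/\gamma,\\
\E\{L_2(\hat H)1_{\mathcal G}\}&\le\mathcal R_2(H)+C_\gamma h+o(1)&&\text{if }\gamma\le p/n\le1-\gamma .
\end{align*}
\end{theorem}

\begin{proof}
By equivariance, $\mathcal R_l(H)$ is the Bayes risk under the Haar prior. We use the fact that, for fixed $x>0$, the positive eigenvalues of $W^{1/2}$ lie within $x$ of $[\,|1-\sqrt{p/n}|,\,1+\sqrt{p/n}\,]$ except with exponentially small probability \citep{DS}. Let $\mathcal G$ be the event on which Theorem~\ref{thm:main} holds and $\|W\|\le C_\gamma$.

For $L_1$, the Bayes rule is $\bar K$, and $\E L_1(K(S))=\mathcal R_1(H)+\E\|b-\bar b\|_n^2$. Moreover, $L_1(\tilde K)=n^{-1}\|X^\top\tilde KX/n-W\|_F^2$. With $D=e^{\hat w}$,
\[
X^\top\hat KX/n=D^{-1/2}\{B(\hat w)+(p/n)I\}D^{-1/2}.
\]
By Lemma~\ref{lem:desc}, on $\mathcal G$ this matrix is within $C\epsilon_n$ of $X^\top K(S)X/n$ in operator norm. Lemma~\ref{lem:oracle} gives the first bound.

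For $L_2$, let $\hat H_0$ be computed like $\hat H$, but from $S$. We have $\hat H=n^{-1}XD^{1/2}\Phi(\hat w)D^{1/2}X^\top$, where $\Phi(w)$ is a fixed bounded Lipschitz function of the matrix $B(w)$. So $\Tr(H^{-1}\hat H)=\Tr\{WD^{1/2}\Phi(\hat w)D^{1/2}\}$ is within $Cn\epsilon_n$ of $\Tr(H^{-1}\hat H_0)$ on $\mathcal G$. Also, the eigenvalues of $\hat H$ and $\hat H_0$ agree up to factors $1+O(\epsilon_n)$.

Let $\mathcal G_0$ be the event that all $\bar g_i$, $i\le p$, lie in $[g_0,5]$ and that $\det(H^{-1}S)^{1/p}\ge g_0$. It depends only on the eigenvalues of $S$. It has high probability, by Markov's inequality applied to $\bar g_i=\E(v_i^\top Wv_i\mid X)$. Intersect $\mathcal G$ with $\mathcal G_0$. Then $L_2(\hat H)=L_2(\hat H_0)+o(1)$ on $\mathcal G$.

By the inequality between the arithmetic and geometric means, the smallest posterior mean of $1+L_2$ is $\Delta_0=(\det\bar K\det H)^{1/p}$, and $\Delta_0\le5/g_0$ on $\mathcal G_0$. The posterior mean of $1+L_2(\hat H_0)$ is $\Delta_0$ times the ratio of the arithmetic to the geometric mean of the numbers $x_i=\bar g_i/g_i'$. On $\mathcal G_0$ this ratio is at most $C_\gamma$, and its logarithm is at most
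\[
\frac1p\sum_i(x_i-1-\log x_i)\le\frac1p\sum_i\frac{(x_i-1)^2}{x_i}\le\frac{n}{p\,g_0^2}\,\|b-\bar b\|_n^2 .
\]
Lemma~\ref{lem:oracle} gives the second bound.
\end{proof}

All error terms are uniform in $H$. A diagonal argument therefore yields a sequence of bandwidths $h_n\to0$, depending only on $\gamma$, along which the terms $C_\gamma h$ in Theorems~\ref{thm:eff} and~\ref{thm:risk} become $o(1)$.

\section{Conclusion}

Tyler's iteration can be combined with nonlinear shrinkage in every step. With a smoothed Stein formula and step halving, and with high probability, it converges from every start to a unique limit. This holds for every dispersion matrix and every radial distribution, and also for $p>n$. When $p$ and $n$ are comparable and the bandwidth is small, the limit recovers the radii as accurately as any method can, and the unknown radii add nothing to the first-order risk of the matrix estimate.

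The results have three limitations. The bandwidth is fixed or decreases slowly, whereas \citet{LW22} let it decrease polynomially. The proofs use the gradient structure of Stein's formula, and they do not cover the quadratic (QIS) formula inside the loop. For $p>n$, the optimality statement concerns the radii and the precision matrix on the span of the data, not the eigenvalue assigned to its orthogonal complement. We have not studied finite-sample performance numerically.

\end{document}
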